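# Stone's theorem off the support, with an application to $k$-NN gating in RAG

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Stone's universal consistency theorem to queries that lie outside the support of the memory. Suppose that the queries have a density, and that retrieval uses a $C^2$ norm with positive curvature (such as the Euclidean norm) or inner products with bounded keys. For any memory distribution, the $k$-NN retriever then converges for every measurable labeling if and only if the law of the best-matching support point is absolutely continuous with respect to the memory distribution. The singular mass of that law is the limiting share of retrievals captured by a vanishing fraction of the memory, and retrieval counts detect the affected queries. Counterexamples in $\mathbb R^3$ show that neither the density nor the curvature can be dropped.

## 1. Introduction

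Retrieval-augmented generation (RAG) supports a language model (LM) with items drawn from an external memory (Lewis et al., 2020; Khandelwal et al., 2020). Biau and Boyer (2026) represent such a system by a frozen LM, a $k$-nearest neighbor retriever, and a gate that weighs one against the other. To decide how much weight the retriever deserves, one must know what it estimates. When queries and memory have the same law, Stone (1977) gives the answer: it estimates the conditional label law, with no assumption on the distribution. Questions and documents are different objects, however, and their embeddings need not overlap at all. Is there a Stone theorem for this situation?

The available theory does not say. Stone's theorem holds for every norm on $\mathbb R^d$ and in many metric spaces (Cérou and Guyader, 2006; Collins et al., 2020; Györfi et al., 2026), but for queries in the support. Analyses of covariate shift either keep the queries in the support or assume a smooth regression function (Sharpnack, 2019; Kpotufe and Martinet, 2021; Portier et al., 2023; Viel, 2026; Zamolodtchikov, 2026). The closest result is Proposition 6 of Biau and Boyer (2026): an off-support query receives the label law of its nearest support point, provided that this point is unique and the label law is continuous there. Continuity hides the main difficulty. Off the support, the neighbors fill a thin cap of uncontrolled shape, and a few memory items may answer all the queries.

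This note removes the continuity assumption and puts no condition on the memory distribution. For queries with a density and a smooth, nondegenerate retrieval score, we give a necessary and sufficient condition for universal consistency (Theorem 1). In the same setting, the queries split into two classes. On the first, retrieval is consistent and is unaffected by corruption of a vanishing fraction of the labels. On the second, a vanishing fraction of the memory controls the answer. Distance to the support does not separate the classes, but a trust weight based on retrieval counts does (Theorem 5). Unlike Stone's theorem, the result is false for some norms (Proposition 7).

We use the finite-label proxy of Biau and Boyer and do not model prompts or attention. The consistency and robustness statements are asymptotic in the memory size, in fixed dimension. Proposition 3 gives a finite-sample bound under stronger assumptions. All proofs are in the Appendix.

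## 2. Model setup

The query $X$ has law $P$ on $\mathbb R^d$. The memory $\mathscr M_n=\{(U_i,V_i)\}_{i=1}^n$ is i.i.d. and independent of $X$. The keys $U_i\in\mathbb R^d$ have an arbitrary law $Q$ with support $S$. Given $U_i=u$, the label $V_i\in\{1,\dots,C\}$, $C\geqslant2$, has law $q(\cdot\mid u)$, and the *labeling* $q$ is only assumed Borel. We write $|\cdot|$ for the Euclidean norm and $\mathrm{vol}$ for Lebesgue measure.

**Retriever.** Keys are ranked by a dissimilarity
$$D(x,u)=c(x,u)+b(u),$$
where $c$ is continuous on $\mathbb R^d\times\mathbb R^d$ and the bias $b$ is continuous on $S$. If $S$ is unbounded, we require $D(x,u)\to\infty$ as $|u|\to\infty$ in $S$, locally uniformly in $x$. Let $I_k(x)$ index the $k$ smallest values of $D(x,U_i)$. Ties are broken at random, afresh for each query. For a single query, this gives the same output law as breaking ties by index. The retriever distribution is
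$$\hat r^{(k)}_y(x)=\frac1k\sum_{i\in I_k(x)}\mathbf 1_{\{V_i=y\}}.$$
In all limits, $k=k_n\geqslant1$ and $k/n\to0$.

**Projection.** When $D(x,\cdot)$ has a unique minimizer on $S$, we denote it by $\pi(x)$, and we write $\pi_\#P$ for the law of $\pi(X)$. A norm is called *curved* if $\|\cdot\|^2$ is $C^2$ away from the origin, with positive definite Hessian.

**Assumption A.** One of the following holds.

- **(N)** $D(x,u)=\|x-u\|^2$ for a curved norm, and the restriction of $P$ to $\mathbb R^d\setminus S$ has a density.
- **(G)** $P$ has a density and, for $P$-almost every $x$, the minimizer is unique, $c$ is $C^2$ near $(x,\pi(x))$, and the mixed Hessian $\nabla^2_{xu}c(x,\pi(x))$ is invertible.

Under (N), the minimizer is automatically unique $P$-almost surely. Condition (G) holds for inner-product retrieval, $D(x,u)=b(u)-\langle x,u\rangle$, whenever $S$ is bounded and $P$ has a density (see Appendix A.1 for both facts). Cosine retrieval with a query density on the sphere is also covered, since multiplying the query by an independent uniform radius in $[1,2]$ leaves the ranking unchanged.

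**Regular and singular queries.** By the Lebesgue decomposition, there is a Borel set $Z\subset S$ with $Q(Z)=0$ such that the restriction of $\pi_\#P$ to $S\setminus Z$ is absolutely continuous with respect to $Q$. Set
$$\mathscr R=\{x:\pi(x)\notin Z\},\qquad \mathscr S=\{x:\pi(x)\in Z\}.$$
These sets are unique up to $P$-null sets, and $P(\mathscr S)=0$ if and only if $\pi_\#P\ll Q$.

**Mixture model.** As in Biau and Boyer (2026), a gate $\lambda(x)\in[0,1]$ produces the prediction
$$p_{\mathrm{RAG},\lambda}(\cdot\mid x)=(1-\lambda(x))\,p_{\rm LM}(\cdot\mid x)+\lambda(x)\,\hat r^{(k)}(x).$$
For a norm, their trust weight is $w_{\rm fact}(x)=k^{-1}\sum_{i\in I_k(x)}\exp(-\|x-U_i\|^2)$.

## 3. Universal consistency under mismatch

**Theorem 1 (Stone's theorem off the support).** *Suppose that Assumption A holds, $k\to\infty$ and $k/n\to0$.*

*(i) For every labeling $q$,*
$$\mathbb E\Big[\big\|\hat r^{(k)}(X)-q(\cdot\mid\pi(X))\big\|_1\,\mathbf 1_{\{X\in\mathscr R\}}\Big]\longrightarrow0 .$$

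*(ii) There is a noiseless labeling for which $\mathbb E\big[\hat r^{(k)}_1(X)\mathbf 1_{\{X\in\mathscr S\}}\big]$ has lower limit $0$ and upper limit $P(\mathscr S)$.*

*In particular, $\hat r^{(k)}(X)$ converges in probability for every labeling if and only if $\pi_\#P\ll Q$. The limit is then $q(\cdot\mid\pi(X))$.*

Under (N) with $P=Q$, this is Stone's theorem for finitely many labels. In general, $P$ and $Q$ may have disjoint supports, and $S$ may be fractal or have zero reach. The theorem also applies to the label drift $q=(1-\rho)p_{Y|X}+\rho s$ of Biau and Boyer, with a corruption rate $\rho$ and a spurious law $s$ that are merely measurable.

**The key estimate.** For $v\in(0,1)$, let $t$ be the lower $v$-quantile of $D(x,U_1)$ and define the *cap*
$$\chi_{x,v}(u)=\mathbf 1_{\{D(x,u)<t\}}+s\,\mathbf 1_{\{D(x,u)=t\}},\tag{1}$$
where $s\in[0,1]$ is the smallest number such that $\int\chi_{x,v}\,dQ=v$. The cap selects the fraction $v$ of the memory that best matches $x$.

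**Proposition 2 (Stone's lemma off the support).** *Suppose that Assumption A holds. For every $\eta>0$ there are $A<\infty$ and $v_0>0$ with the following property. For each $v<v_0$ there is a Borel set $E_v\subset\mathscr R$ such that $P(\mathscr R\setminus E_v)\leqslant\eta$ and*
$$\int_{E_v}\chi_{x,v}(u)\,P(dx)\leqslant Av\qquad\text{for every }u\in S.$$

Thus, after discarding a small set of regular queries, no key serves more than a constant multiple of its fair share.

Stone's cone argument compares a key with other queries, which are useless as competitors off the support. We use midpoints instead. If two queries retrieve $u$, the best key for their midpoint is at least as good as $u$ at that midpoint. When bisectors are hyperplanes, it is then at least as good as $u$ for one of the two queries. A popular key therefore has many competitors.

Two obstacles remain. First, bisectors are curved in general. Requiring the above property along whole segments amounts to the Ma–Trudinger–Wang condition (Loeper, 2009), which we do not assume. Second, the midpoints may project onto keys that $Q$ does not charge. We handle both obstacles by building locally an auxiliary memory in which every query prefers its own key by a quadratic margin. The margin absorbs the curvature of the bisectors, and the estimate is then transferred to $Q$.

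The construction adapts a formula from smooth convex interpolation (Taylor et al., 2017). Reducing a general cost locally to a nearly bilinear one is familiar from De Philippis and Figalli (2015). For inner products, caps are sections of a convex function, whose covering properties were studied under a doubling condition by Caffarelli and Gutiérrez (1996).

**Finite-sample rate.** With Lipschitz labels and bounded density ratios, leaving the support costs nothing in the rate.

**Proposition 3 (Rate without geometric assumptions).** *Let $d\geqslant3$ and $D(x,u)=|x-u|^2$. Suppose that $S$ lies in the closed unit ball $B$, that $P\leqslant\kappa\,\mathrm{Unif}(B)$ and $\pi_\#P\leqslant\kappa Q$, and that $u\mapsto q(\cdot\mid u)$ is $L$-Lipschitz from $S$ to $\ell^1$. Then, for $1\leqslant k\leqslant n$ and a constant $A_d$ depending only on $d$,*
$$\mathbb E\big\|\hat r^{(k)}(X)-q(\cdot\mid\pi(X))\big\|_1\leqslant\sqrt{C/k}+A_d\,\kappa L\,(k/n)^{1/d}.$$

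The choice $k\asymp n^{2/(d+2)}$ gives the rate $n^{-1/(d+2)}$. This rate is already minimax when $P=Q=\mathrm{Unif}(B)$ (Stone, 1982).

## 4. Gating and trust analysis

### 4.1 Discordance under mismatch

For a probability vector $r$, let $\ell(r,x)=-\sum_yp_{Y|X}(y\mid x)\log r_y$, and let $\ell_{\rm LM}(x)$ be its value at $r=p_{\rm LM}(\cdot\mid x)$. Let $y(r)$ be the mode of $r$. Given a penalty $\zeta\geqslant0$, put
$$\Delta(r,w,x)=\mathbf 1_{\{\ell(r,x)+\zeta(1-w)<\ell_{\rm LM}(x)\}}\;w\,\big(r_{y(r)}-p_{\rm LM}(y(r)\mid x)\big).$$
The reduction in discordance achieved by the optimal hard gate of Biau and Boyer is $\Delta(\hat r^{(k)}(x),w_{\rm fact}(x),x)$. Their Theorem 4 finds its limit for aligned laws and Lipschitz labels. On $\mathscr R$, neither assumption is needed.

**Corollary 4 (Asymptotic discordance).** *Suppose that (N) holds, $k\to\infty$ and $k/n\to0$. Put $r_\infty(x)=q(\cdot\mid\pi(x))$ and $w_\infty(x)=\exp(-\|x-\pi(x)\|^2)$. Suppose that, for $P$-almost every $x\in\mathscr R$, the vector $r_\infty(x)$ has a unique mode and $\ell(r_\infty(x),x)+\zeta(1-w_\infty(x))\neq\ell_{\rm LM}(x)$. Then, on $\{X\in\mathscr R\}$,*
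$$\Delta\big(\hat r^{(k)}(X),w_{\rm fact}(X),X\big)\ \overset{\mathbb P}{\longrightarrow}\ \Delta\big(r_\infty(X),w_\infty(X),X\big).$$

### 4.2 Vanishing corruption and load-based trust

Let $\sigma_i=\mathbb P(i\in I_k(X)\mid\mathscr M_n)$ and
$$\Pi_n(\varepsilon)=\max_{|I|\leqslant\varepsilon n}\ \frac1k\sum_{i\in I}\sigma_i .$$
This is the largest share of the retrieved evidence that an adversary can control by rewriting $\varepsilon n$ labels before the query arrives.

Suppose also that a log of $n$ further independent, unlabeled queries from $P$ is available. Let $N_i$ be the number of them that retrieve item $i$, so that the $N_i$ average to $k$. For $\alpha>0$, define the *load-based trust weight*
$$w_{{\rm load},\alpha}(x)=\frac1k\sum_{i\in I_k(x)}\mathbf 1_{\{N_i\leqslant\alpha k\}}.$$

**Theorem 5 (Concentration of retrievals and its detection).** *Suppose that Assumption A holds and $k/n\to0$. Then*
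$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\big|\mathbb E\,\Pi_n(\varepsilon)-P(\mathscr S)\big|=0,\qquad
\lim_{\alpha\to\infty}\limsup_{n\to\infty}\mathbb E\big|w_{{\rm load},\alpha}(X)-\mathbf 1_{\{X\in\mathscr R\}}\big|=0 .$$

So the condition $\pi_\#P\ll Q$ characterizes both universal consistency and insensitivity to vanishing corruption. If $k\to\infty$ and $\lambda=w_{{\rm load},\alpha}$, the mixture tends, in the same iterated limit, to $q(\cdot\mid\pi(X))$ on $\mathscr R$ and to the LM on $\mathscr S$. By inequality (8) below, this remains true after $o(n)$ labels have been rewritten.

The counts $N_i$ are the usual measure of hubness (Radovanović et al., 2010). For overlapping laws with densities, they estimate the density ratio (Lin et al., 2023). Theorem 5 identifies what they detect when there is no overlap.

### 4.3 Removing the singular queries

Per-key corrections are a common remedy for hubs (Conneau et al., 2018). Combining Theorem 1 with the theorem of Brenier (1991) shows that one fixed correction works for all labelings.

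**Corollary 6 (Repair by a bias).** *Let $P$ and $Q$ be compactly supported, and let $P$ have a density. There is a continuous $b$ such that $\pi_\#P=Q$ for $D(x,u)=b(u)-\langle x,u\rangle$. Hence $P(\mathscr S)=0$ in Theorems 1 and 5. If $X=\nabla\Psi(U)$, with $U\sim Q$ and $\Psi$ convex and differentiable on $\mathbb R^d$, one may take $b=\Psi$, and then $\pi(X)=U$ almost surely.*

The bias depends on $P$ and $Q$. We do not study its estimation.

## 5. Illustration

Let $P$ be uniform on the annulus $\{2\leqslant|x|\leqslant3\}$ in $\mathbb R^2$, with Euclidean retrieval. Let $Q_1$ be uniform on the unit disc, and let $Q_2$ be the equal mixture of $Q_1$ and the uniform law on the unit circle. The two memories have the same support and the same projection $\pi(x)=x/|x|$. In both cases $w_{\rm fact}(x)\to\exp(-(|x|-1)^2)$.

Under $Q_2$ we have $\pi_\#P\leqslant2Q_2$, so all queries are regular. Under $Q_1$ the unit circle is a null set, so all queries are singular. A cap of mass $k/n$ then has depth of order $(k/n)^{2/3}$, and the retrievals fall in a boundary layer with about $n^{1/3}k^{2/3}$ items. Rewriting these labels changes nearly every answer. The limit of $w_{\rm fact}$ is the same for the two memories, whereas the iterated limit of $w_{{\rm load},\alpha}$ is $0$ for $Q_1$ and $1$ for $Q_2$.

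## 6. Beyond curved norms and query densities

On the support, Stone's theorem holds for every norm and every query law $P\ll Q$. Off the support, both extensions fail.

**Proposition 7 (Two counterexamples).** *In each of the following settings in $\mathbb R^3$, there are compactly supported laws $P,Q$ and a noiseless labeling with $\pi(X)$ almost surely unique, $\pi_\#P\leqslant2Q$ and $q(1\mid\pi(X))=1$ almost surely, and yet*
$$\liminf_{n\to\infty}\mathbb E\,\hat r^{(k)}_1(X)=0$$
*for every nondecreasing sequence $k_n$ with $k_n/n\to0$.*

*(a) The norm is $\|y\|=\max_{0\leqslant\xi\leqslant1}|y_0+y_1\xi+y_2\xi^2|$, and $P$ has a bounded density.*

*(b) The norm is Euclidean, and $X=(t,t^2,0)$ with $t$ uniform on $[0,1]$.*

Along a subsequence, almost all the retrieved labels are therefore wrong. We leave open whether Theorem 1 holds for all strictly convex norms. For $\ell^p$ with $1<p<\infty$, condition (G) covers the query densities for which almost surely no coordinate of $X-\pi(X)$ vanishes.

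## References

- Biau, G. and Boyer, C. (2026). A note on $k$-NN gating in RAG. arXiv:2601.13744.
- Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44, 375–417.
- Caffarelli, L. and Gutiérrez, C. (1996). Real analysis related to the Monge–Ampère equation. *Trans. Amer. Math. Soc.* 348, 1075–1092.
- Cérou, F. and Guyader, A. (2006). Nearest neighbor classification in infinite dimension. *ESAIM Probab. Stat.* 10, 340–355.
- Collins, B., Kumari, S. and Pestov, V. (2020). Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. *ESAIM Probab. Stat.* 24, 914–934.
- Conneau, A., Lample, G., Ranzato, M., Denoyer, L. and Jégou, H. (2018). Word translation without parallel data. *ICLR*.
- De Philippis, G. and Figalli, A. (2015). Partial regularity for optimal transport maps. *Publ. Math. IHÉS* 121, 81–112.
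- Devroye, L., Györfi, L., Krzyżak, A. and Lugosi, G. (1994). On the strong universal consistency of nearest neighbor regression function estimates. *Ann. Statist.* 22, 1371–1385.
- Evans, L. C. and Gariepy, R. F. (2015). *Measure Theory and Fine Properties of Functions*, revised edition. CRC Press.
- Györfi, L., Pestov, V., Walk, H. and Weiss, R. (2026). On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.
- Khandelwal, U., Levy, O., Jurafsky, D., Zettlemoyer, L. and Lewis, M. (2020). Generalization through memorization: Nearest neighbor language models. *ICLR*.
- Kpotufe, S. and Martinet, G. (2021). Marginal singularity and the benefits of labels in covariate-shift. *Ann. Statist.* 49, 3299–3323.
- Lewis, P. et al. (2020). Retrieval-augmented generation for knowledge-intensive NLP tasks. *NeurIPS* 33, 9459–9474.
- Lin, Z., Ding, P. and Han, F. (2023). Estimation based on nearest neighbor matching: From density ratio to average treatment effect. *Econometrica* 91, 2187–2217.
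- Loeper, G. (2009). On the regularity of solutions of optimal transportation problems. *Acta Math.* 202, 241–283.
- Minty, G. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 341–346.
- Portier, F., Truquet, L. and Yamane, I. (2023). Nearest neighbor sampling for covariate shift adaptation. arXiv:2312.09969.
- Radovanović, M., Nanopoulos, A. and Ivanović, M. (2010). Hubs in space: Popular nearest neighbors in high-dimensional data. *J. Mach. Learn. Res.* 11, 2487–2531.
- Santambrogio, F. (2015). *Optimal Transport for Applied Mathematicians*. Birkhäuser.
- Sharpnack, J. (2019). On $L_2$-consistency of nearest neighbor matching. arXiv:1902.02408.
- Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5, 595–620.
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.
- Taylor, A., Hendrickx, J. and Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161, 307–345.
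- Viel, S. (2026). Nearest-neighbour matching on unbounded supports and covariate shift transfer. arXiv:2605.16027.
- Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.

## Appendix A. Proofs

### A.1 Preliminaries

We use the theorems of Rademacher and Aleksandrov (Evans and Gariepy, 2015). They state that a locally Lipschitz function is differentiable almost everywhere, and that a concave function has a second-order Taylor expansion almost everywhere.

**Uniqueness.** The function $\psi(x)=\min_{u\in S}D(x,u)$ is continuous. For a norm, or for inner products with $S$ bounded, it is locally Lipschitz. At a point of differentiability (off $S$, in case (N)), every minimizer $u$ satisfies $\nabla\psi(x)=\nabla_xc(x,u)$. This determines $u$, because $\|\cdot\|^2$ is strictly convex in the first case and $\nabla_xc=-u$ in the second. The mixed Hessians are $-\nabla^2(\|\cdot\|^2)(x-u)$ and $-I$, and both are invertible. On $S$, case (N) gives $\pi(x)=x$.

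**Localization.** Suppose that $\pi(x)$ is unique, and let $O$ be an open neighborhood of it. Then $\inf_{S\setminus O}D(x,\cdot)>\psi(x)$, and all minimizers for queries near $x$ lie in $O$. In particular, $\pi$ is continuous on its domain. The domain is Borel, since the diameter of the set of minimizers is upper semicontinuous. Also $Q\{D(x,\cdot)<\psi(x)+\varepsilon\}>0$ for every $\varepsilon>0$, so
$$\chi_{x,v}=0\ \text{ on } S\setminus O\quad\text{for all small }v.\tag{2}$$

**Ranks.** Given $X=x$, let $\omega_i$ be independent uniform tie-breakers and set
$$T_i=Q\{D(x,\cdot)<D(x,U_i)\}+\omega_i\,Q\{D(x,\cdot)=D(x,U_i)\}.$$
The $T_i$ are i.i.d. uniform on $[0,1]$, and $I_k(x)$ indexes the $k$ smallest of them. Moreover, $\mathbb P(T_i\leqslant v\mid U_i)=\chi_{x,v}(U_i)$ almost surely. Markov's inequality for the order statistic $T_{(k)}$ gives
$$\mathbb P(T_{(k)}>v)=\mathbb P(\mathrm{Bin}(n,v)<k)\leqslant\frac{k}{nv}.\tag{3}$$
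By (2) and (3), $\max_{i\in I_k(X)}|U_i-\pi(X)|\to0$ in probability.

### A.2 Proof of Proposition 2

Let $G$ be the Borel set of $x$ such that $\pi(x)$ is unique and $c$ is $C^2$ near $(x,\pi(x))$ with invertible mixed Hessian. In case (N), we remove $S$ from $G$ and treat it in Step 6. In both cases, $P$ has a density $f$ on $G$.

It suffices to cover $\mathscr R$, up to a $P$-null set, by countably many Borel sets $E$, and to prove the proposition with $\mathscr R\cap E$ in place of $\mathscr R$. Indeed, finitely many of these sets carry all but an arbitrarily small mass, and their constants can be added.

**Step 1: a quadratic margin.** For $m\geqslant1$, let $G_m$ be the Borel set of $x\in G$ such that
$$D(x,u)\geqslant\psi(x)+\tfrac1m|u-\pi(x)|^2\qquad\text{for all }u\in S\text{ with }|u-\pi(x)|<\tfrac1m.\tag{4}$$
We claim that the sets $G_m$ cover $G$ up to a Lebesgue-null set.

Near any point of $G$, localization shows that $\psi$ is an infimum of $C^2$ functions with uniformly bounded Hessians. It is thus concave up to a quadratic term, and has a second-order expansion at almost every $x\in G$. At such an $x$, we have $\nabla\psi(x)=\nabla_xc(x,\pi(x))$. There is $M>0$ such that, for small $h$ and for $u\in S$ near $\pi(x)$,
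$$\psi(x)+\langle\nabla\psi(x),h\rangle-M|h|^2\leqslant\psi(x+h)\leqslant D(x,u)+\langle\nabla_xc(x,u),h\rangle+M|h|^2 .$$
Let $e=\nabla_xc(x,\pi(x))-\nabla_xc(x,u)$, which is small for $u$ near $\pi(x)$. Taking $h=e/(4M)$ gives $D(x,u)-\psi(x)\geqslant|e|^2/(8M)$. Since the mixed Hessian is invertible, $|e|$ is at least a positive multiple of $|u-\pi(x)|$ near $\pi(x)$. This proves the claim.

**Step 2: the auxiliary memory.** Fix $m$ and $x_0\in G_m$. Put $\theta=1/m$ and $J=\partial_x\nabla_uc(x_0,\pi(x_0))$. Choose a closed ball $W$ centered at $\pi(x_0)$, of diameter less than $1/m$, and then a closed ball $K$ of center $x_0$ and radius $3r$. Take them small enough that $c$ is $C^2$ near $K\times W$, that $\pi(G\cap K)\subset\operatorname{int}W$, and that, in operator norm,
$$\|J^{-1}\partial_x\nabla_uc(x,w)-I\|\leqslant\tfrac12,\qquad\|\nabla_u^2c(x,w)-\nabla_u^2c(x',w)\|\leqslant\tfrac\theta2\tag{5}$$
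for all $x,x'\in K$ and $w\in W$. Let $K'$ be the open ball of center $x_0$ and radius $r$, and let $E=G_m\cap K'$. By Lindelöf's theorem, countably many such sets $E$ cover $\bigcup_mG_m$. From now on we fix one.

For $w\in W$, define
$$\beta(w)=\sup_{y\in E}\big\{\psi(y)-c(y,w)+\theta|w-\pi(y)|^2\big\}.$$
This is a finite supremum of uniformly Lipschitz functions, so $\beta$ is continuous. By (4), $\beta\leqslant b$ on $S\cap W$. Using the term $y$ in the supremum, we get $\beta(\pi(y))=b(\pi(y))$ for every $y\in E$.

For each $z\in K$, the second bound in (5) shows that $c(z,\cdot)+\beta$ is a supremum of functions with Hessian at least $\theta I$. It therefore has a unique minimizer $w(z)$ on $W$, which is continuous in $z$, and it exceeds its minimum at $w$ by at least $\frac\theta2|w-w(z)|^2$. For $y\in E$, we have $c(y,w)+\beta(w)\geqslant\psi(y)$, with equality at $w=\pi(y)$. Hence $w(y)=\pi(y)$ on $E$.

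A *weighted key* is a pair $a=(u,\gamma)\in\mathbb R^d\times\mathbb R$, with $D(x,a)=c(x,u)+\gamma$. We identify $u\in S$ with $(u,b(u))$, and view $Q$ as a measure on weighted keys. Call $a$ *admissible* if $u\in W$ and $\gamma\geqslant\beta(u)$. All keys in $S\cap W$ are admissible, and so are the auxiliary keys $a(z)=(w(z),\beta(w(z)))$. For $y\in E$, the auxiliary key $a(y)$ is the true key $\pi(y)$. For every $z\in K$ and every admissible $a=(u,\gamma)$,
$$D(z,a)-D(z,a(z))\geqslant\tfrac\theta2|u-w(z)|^2+\gamma-\beta(u).\tag{6}$$

Let $\mu$ be the image of Lebesgue measure on $K$ under $z\mapsto a(z)$. For $0<v<\mathrm{vol}(K)$, define the cap $\chi^\mu_{x,v}$ as in (1), with $\mu$ in place of $Q$, so that $\int\chi^\mu_{x,v}\,d\mu=v$. We regard both kinds of caps as functions of the weighted key. They are jointly Borel in $(x,a)$.

**Step 3: midpoints.** We show that, for every admissible $a=(u,\gamma)$,
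$$\int_{K'}\chi^\mu_{x,v}(a)\,dx\leqslant3\cdot6^d\,v.\tag{7}$$

Let $p(x)=J^{-1}\nabla_uc(x,u)$. By (5), $p-\mathrm{id}$ is $\frac12$-Lipschitz on $K$. Thus $p$ distorts distances by a factor between $\frac12$ and $\frac32$. By the contraction principle, $p(K)$ contains the ball of center $p(x_0)$ and radius $3r/2$. For $x,x'\in K'$, there is therefore a unique $z=z(x,x')\in K$ with
$$p(z)=\tfrac12\big(p(x)+p(x')\big).$$
For fixed $x$, the map $x'\mapsto z(x,x')$ shrinks distances by a factor of at most $6$. So the preimage of a Borel set $N$ has volume at most $6^d\,\mathrm{vol}(N)$.

Consider $h(w)=\frac12\big(c(x,w)+c(x',w)\big)-c(z,w)$. We have $\nabla h(u)=0$ by the choice of $z$, and $\|\nabla^2h\|\leqslant\theta/2$ on $W$ by (5). Hence $h(w(z))-h(u)\leqslant\frac\theta4|w(z)-u|^2$. Combining this with (6),
$$\tfrac12\big[D(x,a(z))-D(x,a)\big]+\tfrac12\big[D(x',a(z))-D(x',a)\big]\leqslant-\tfrac\theta4|w(z)-u|^2-(\gamma-\beta(u)).$$
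The right-hand side is negative unless $a(z)=a$. Consequently, either $a(z)=a$, or at least one of $x,x'$ strictly prefers $a(z)$ to $a$.

Let $F=\{x\in K':\chi^\mu_{x,v}(a)>0\}$. For $x\in F$, the keys that $x$ strictly prefers to $a$ have $\mu$-mass at most $v$. Integrating the three alternatives over $(x,x')\in F^2$ gives
$$\mathrm{vol}(F)^2\leqslant\mathrm{vol}(F)\cdot6^d\big(\mu\{a\}+2v\big).$$
Finally, $\chi^\mu_{x,v}(a)\leqslant\min(1,v/\mu\{a\})$, because the cap has mass $v$. The integral in (7) is thus at most $6^d(\mu\{a\}+2v)\min(1,v/\mu\{a\})\leqslant3\cdot6^dv$.

**Step 4: averages over auxiliary caps.** Let $g$ be a bounded Borel function on the graph of $\beta$, which is compact and carries $\mu$. We claim that, as $v\to0$,
$$\int_{K'}\Big|\frac1v\int g\,\chi^\mu_{x,v}\,d\mu-g(a(x))\Big|\,dx\longrightarrow0 .$$
For $x\in K'$, the point $a(x)$ lies in the support of $\mu$, because $a(\cdot)$ is continuous. By (6), the caps $\chi^\mu_{x,v}$, restricted to the graph, shrink to $a(x)$. This proves the claim for continuous $g$. By (7) and the definition of $\mu$, replacing $g$ by $\tilde g$ changes the displayed integral by at most $(3\cdot6^d+1)\|g-\tilde g\|_{L^1(\mu)}$. The general case follows by density.

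**Step 5: transfer to the true memory.** Write $Q=g_0\mu+Q_s$, with $Q_s$ carried by a $\mu$-null Borel set $N$, and let $g=\min(g_0,1)$.

We first check that $g(a(x))>0$ for $P$-almost every $x\in\mathscr R\cap E$. The set $\{x\in E:a(x)\in N\}$ is Lebesgue-null, hence $P$-null. The set $\{g_0=0\}\setminus N$ is $Q$-null, and $a(x)=\pi(x)$ on $E$. By the definition of $\mathscr R$, this set contains $a(x)$ only for a $P$-null set of $x\in\mathscr R\cap E$.

We may therefore choose $B$ so large that
$$E'=\{x\in\mathscr R\cap E:\ f(x)\leqslant B,\ g(a(x))\geqslant2/B\}$$
misses at most mass $\eta/2$ of $\mathscr R\cap E$. Define
$$E_v=\Big\{x\in E':\ \int g\,\chi^\mu_{x,Bv}\,d\mu>v,\quad\chi_{x,v}=0\text{ on }S\setminus W\Big\}.$$
Step 4 and (2) give $P(E'\setminus E_v)\to0$ as $v\to0$.

For $x\in E_v$, the inequality $Q\geqslant g\mu$ yields
$$\int\chi^\mu_{x,Bv}\,dQ>v=\int\chi_{x,v}\,dQ .$$
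For fixed $x$, any two functions of the form (1) are pointwise comparable. Hence $\chi_{x,v}\leqslant\chi^\mu_{x,Bv}$. For $u\in S\cap W$, inequality (7) now gives
$$\int_{E_v}\chi_{x,v}(u)\,P(dx)\leqslant3\cdot6^dB^2v .$$
For $u\in S\setminus W$, the integral vanishes. This proves the proposition on $\mathscr R\cap E$.

**Step 6: queries in the support, under (N).** This is Stone's cone argument, in the form used by Devroye et al. (1994). Partition $\mathbb R^d\setminus\{0\}$ into finitely many Borel cones, say $M$, so that any two $\|\cdot\|$-unit vectors of the same cone are at distance less than $1$. If $y,y'$ lie in one cone and $\|y'\|\leqslant\|y\|$, the triangle inequality gives $\|y-y'\|<\|y\|$.

Translate the cones to $u$. If $x$ lies in a cone and $\chi_{x,v}(u)>0$, then $x$ strictly prefers to $u$ every point of that cone within distance $\|x-u\|$ of $u$. These points therefore have $Q$-mass at most $v$. By monotone convergence, the set of such $x$ has $Q$-mass at most $v$ in each cone. The point $x=u$ contributes $\chi_{u,v}(u)Q\{u\}\leqslant v$. So $\int\chi_{x,v}(u)\,Q(dx)\leqslant(M+1)v$.

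On $\mathscr R\cap S$ we have $\pi(x)=x$, so $P$ has a density with respect to $Q$ there. It remains to take for $E_v$ the set where this density is below a large constant. ∎

### A.3 Proof of Theorem 1

(i) Fix a label $y$ and let $f=q(y\mid\cdot)$. Given $X=x$ and $T_{(k+1)}=v$, the retrieved pairs, taken in index order, are i.i.d. with key law $\chi_{x,v}Q/v$. Therefore
$$\mathbb E\Big[\big|\hat r^{(k)}_y(X)-f(\pi(X))\big|\mathbf 1_{\{X\in\mathscr R\}}\Big]\leqslant\frac1{2\sqrt k}+\mathbb E\,e(T_{(k+1)}),$$
where
$$e(v)=\int_{\mathscr R}\Big|\frac1v\int f\chi_{x,v}\,dQ-f(\pi(x))\Big|\,P(dx)\leqslant1 .$$
Here we used that the law of $T_{(k+1)}$ does not depend on $x$. Since $T_{(k+1)}\to0$ in probability, it suffices to prove that $e(v)\to0$ as $v\to0$.

Fix $\eta>0$, and take $A$ and $E_v$ from Proposition 2. By density of continuous functions in $L^1(Q+\pi_\#P)$, choose a continuous $\tilde f:S\to[0,1]$ with
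$$\int|f-\tilde f|\,dQ\leqslant\eta/A,\qquad\mathbb E\,|f-\tilde f|(\pi(X))\leqslant\eta .$$
Splitting $\mathscr R$ along $E_v$ and using Fubini's theorem, we obtain for $v<v_0$
$$e(v)\leqslant3\eta+\int\Big|\frac1v\int\tilde f\chi_{x,v}\,dQ-\tilde f(\pi(x))\Big|\,P(dx).$$
The last term tends to zero by (2) and dominated convergence. As $\eta$ is arbitrary, (i) follows.

(ii) Define the measure
$$\Lambda_n(O)=\mathbb E\Big[\mathbf 1_{\{X\in\mathscr S\}}\frac1k\sum_{i\in I_k(X)}\mathbf 1_{\{U_i\in O\}}\Big].$$
It has total mass $P(\mathscr S)$, and $\Lambda_n\leqslant(n/k)Q$. For every open $O\supset Z$, we have $\Lambda_n(O)\to P(\mathscr S)$, because the retrieved keys converge to $\pi(X)$. By outer regularity, such an $O$ can have arbitrarily small $Q$-mass.

We can thus choose inductively open sets $O_1\supset O_2\supset\dots\supset Z$ and integers $n_1<n_2<\cdots$ such that
$$\Lambda_{n_j}(O_j)\geqslant P(\mathscr S)-1/j,\qquad\Lambda_{n_j}(O_{j+1})\leqslant1/j .$$
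Assign label $1$ on the union of the sets $O_j\setminus O_{j+1}$ with $j$ even, and label $2$ elsewhere. The expectation in (ii) then tends to $P(\mathscr S)$ along even $j$ and to $0$ along odd $j$.

If $P(\mathscr S)>0$, this rules out convergence in probability of the bounded sequence $\hat r_1^{(k)}(X)$. Together with (i), it proves the equivalence. ∎

### A.4 Proof of Proposition 3

Conditioning on the query, the keys and the tie-breakers, the Cauchy–Schwarz inequality bounds the risk by $\sqrt{C/k}+L\,\mathbb E\rho$, where $\rho=\max_{i\in I_k(X)}|U_i-\pi(X)|\leqslant2$. Let $\Gamma_x(u)=|x-u|^2-d(x,S)^2$, and let $\Gamma$ be the largest value of $\Gamma_X$ among the retrieved keys. For $x,z$ in the domain of $\pi$,
$$0\leqslant\Gamma_x(\pi(z))+\Gamma_z(\pi(x))=2\langle x-z,\pi(x)-\pi(z)\rangle\leqslant\tfrac12|\Phi(x)-\Phi(z)|^2,$$
where $\Phi(x)=x+\pi(x)$ is the parametrization of Minty (1962).

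*Most queries have a margin.* For $\theta\in(0,1)$, let $F_\theta$ be the set of $x\in B$ in the domain of $\pi$ such that $\Gamma_x(u)\geqslant\theta|u-\pi(x)|^2$ for all $u\in S$. Let $z\in B$ be in the domain of $\pi$, and put $x=(1-\theta)z+\theta\pi(z)$. Differences of squared distances are affine in the query, so
$$|x-u|^2-|x-\pi(z)|^2=(1-\theta)\Gamma_z(u)+\theta|u-\pi(z)|^2 .$$
Thus $\pi(x)=\pi(z)$ and $x\in F_\theta$. Since $\langle z-z',\pi(z)-\pi(z')\rangle\geqslant0$, the map $z\mapsto x$ multiplies distances by at least $1-\theta$. Hence $\mathrm{vol}(F_\theta)\geqslant(1-\theta)^d\,\mathrm{vol}(B)$, and $\mathbb P(X\notin F_\theta)\leqslant\kappa d\theta$.

*The gap is small.* Let $\nu$ be the law of $\Phi(X)$, which is carried by $2B$, and write $B(y,r)$ for a closed ball. The first display and $\pi_\#P\leqslant\kappa Q$ give
$$Q\{\Gamma_x\leqslant r^2/2\}\geqslant\kappa^{-1}\nu\big(B(\Phi(x),r)\big).$$
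For $r\leqslant3$, the ball $2B$ can be partitioned into at most $(11/r)^d$ Borel sets of diameter at most $r$. It follows that $\int\nu(B(y,r))^{-1}\nu(dy)\leqslant(11/r)^d$. With $v=k/n$, inequality (3) yields $\mathbb P(\Gamma>r^2/2)\leqslant\kappa v(11/r)^d$.

*Conclusion.* On $F_\theta$ we have $\rho^2\leqslant\Gamma/\theta$. So, for $0<s\leqslant2$,
$$\mathbb P(\rho>s)\leqslant\kappa\big(d\theta+8^dv\,s^{-d}\theta^{-d/2}\big).$$
For $s>v^{1/d}$, take $\theta=(v^{1/d}/s)^{2d/(d+2)}$. The bound becomes $\kappa(d+8^d)\theta$. The exponent $2d/(d+2)$ exceeds $1$ when $d\geqslant3$, and $\kappa\geqslant1$. Integrating over $s$ therefore gives $\mathbb E\rho\leqslant A_d\,\kappa\,v^{1/d}$. ∎

### A.5 Proof of Corollary 4

The retrieved keys converge to $\pi(X)$, so $w_{\rm fact}(X)-w_\infty(X)\to0$ in probability. On $\{X\in\mathscr R\}$, Theorem 1 gives $\hat r^{(k)}(X)-r_\infty(X)\to0$ in probability. The map $\ell(\cdot,x)$ is continuous from the simplex to $[0,\infty]$. The two hypotheses therefore make $\Delta(\cdot,\cdot,x)$ continuous at $(r_\infty(x),w_\infty(x))$. The result follows by passing to almost surely convergent subsequences. ∎

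### A.6 Proof of Theorem 5

Let $I$ be a random set of at most $\varepsilon n$ indices, chosen from the memory and the query log. Fix $\eta>0$ and $B>1$, take $A$ and $E_v$ from Proposition 2, and put $v=Bk/n$. On $\{T_{(k)}\leqslant v\}$, every retrieved item has $T_i\leqslant v$. By (3) and Proposition 2, for large $n$,
$$\mathbb E\Big[\mathbf 1_{\{X\in\mathscr R\}}\frac{|I\cap I_k(X)|}{k}\Big]\leqslant\eta+\frac1B+\frac1k\,\mathbb E\sum_{i\in I}\int_{E_v}\chi_{x,v}(U_i)\,P(dx)\leqslant\eta+\frac1B+\varepsilon AB.\tag{8}$$

*First limit.* Apply (8) to the maximizing set in $\Pi_n(\varepsilon)$. Letting $n\to\infty$, then $\varepsilon\to0$, and finally $\eta\to0$ and $B\to\infty$, we get $\limsup_{\varepsilon\to0}\limsup_n\mathbb E\,\Pi_n(\varepsilon)\leqslant P(\mathscr S)$.

Conversely, take an open $O\supset Z$ with $Q(O)<\varepsilon$. With probability tending to one, at most $\varepsilon n$ keys lie in $O$. With $\Lambda_n$ as in A.3, this gives $\mathbb E\,\Pi_n(\varepsilon)\geqslant\Lambda_n(O)-o(1)\to P(\mathscr S)$.

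*Second limit.* Since $\sum_iN_i=nk$, the set $I=\{i:N_i>\alpha k\}$ has at most $n/\alpha$ elements. By (8) with $\varepsilon=1/\alpha$,
$$\lim_{\alpha\to\infty}\limsup_{n\to\infty}\mathbb E\big[(1-w_{{\rm load},\alpha}(X))\mathbf 1_{\{X\in\mathscr R\}}\big]=0 .$$
Given the memory, $N_i\sim\mathrm{Bin}(n,\sigma_i)$ is independent of $I_k(X)$. By (3),
$$\sigma_i\,\mathbb P(N_i\leqslant\alpha k\mid\mathscr M_n)\leqslant(\alpha k+1)/n .$$
For an open $O\supset Z$, we separate the retrieved keys outside and inside $O$ and obtain
$$\mathbb E\big[w_{{\rm load},\alpha}(X)\mathbf 1_{\{X\in\mathscr S\}}\big]\leqslant P(\mathscr S)-\Lambda_n(O)+(\alpha+1)Q(O).$$
Let $n\to\infty$, and then $Q(O)\to0$. The left-hand side thus tends to zero for each fixed $\alpha$, which completes the proof. ∎

### A.7 Proof of Corollary 6

We use Kantorovich duality for compactly supported laws and a continuous cost (Santambrogio, 2015, Chapter 1). It provides a coupling $(X,U)$ of $P$ and $Q$, and continuous functions $\varphi,b$, such that $\varphi(x)+b(u)\geqslant\langle x,u\rangle$ on the product of the supports, with equality almost surely at $(X,U)$. So $U$ minimizes $b-\langle X,\cdot\rangle$ on $S$. The minimizer is almost surely unique by A.1, hence $\pi(X)=U\sim Q$.

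If $X=\nabla\Psi(U)$, convexity shows directly that $U$ minimizes $\Psi-\langle X,\cdot\rangle$, and the same conclusion follows. ∎

### A.8 Proof of Proposition 7

**A family of polynomials.** Let $\delta_j=2^{-j^2}$. At level $j$, divide $[0,1]$ into intervals of length $\delta_j$. These partitions are nested. A nested sequence of such intervals, of length $\ell\in\{1,2,\dots,\infty\}$ and with centers $e_1,e_2,\dots$, defines the quadratic polynomial
$$g(\xi)=\sum_{j=1}^{\ell}2^{-j}\big((\xi-e_j)^2-\delta_j^2\big).$$
These polynomials form a compact set $\mathscr G$, and $|g|\leqslant1$ on $[0,1]$.

For $t\in[0,1]$ that is not an endpoint at any level, let $e_j(t)$ be the centers of the intervals containing $t$. Let $g_{t,\ell}$ be the associated polynomials, and write $g_t=g_{t,\infty}$. For every $g\in\mathscr G$,
$$g(t)-g_t(t)=\sum_{j\leqslant\ell}2^{-j}\big[(t-e_j)^2-(t-e_j(t))^2\big]+\sum_{j>\ell}2^{-j}\big[\delta_j^2-(t-e_j(t))^2\big].\tag{9}$$
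Every term is nonnegative, and the sum is positive unless $g=g_t$. Moreover, for all $\xi$,
$$g_{t,\ell}(\xi)-g_t(\xi)\leqslant\sum_{j>\ell}2^{-j}\delta_j^2\leqslant2^{-\ell}\delta_{\ell+1}^2.\tag{10}$$

A memory item is generated from $g_{s,\ell}$, where $s$ is uniform on $[0,1]$ and, independently, $\mathbb P(\ell=\infty)=\frac12$ and $\mathbb P(\ell=j)=2^{-j-1}$ for $j\geqslant1$. Its label is $1$ if $\ell=\infty$, and $2$ otherwise. The leading coefficient is $1-2^{-\ell}$, so the label is a function of the polynomial.

**Setting (a).** Identify $\mathbb R^3$ with the quadratic polynomials, so that the norm is the supremum norm on $[0,1]$. The key attached to $g$ is $-g$. The query is
$$X(\xi)=-g_t(\xi)+\sigma-\tau(\xi-t)^2,$$
with $(t,\tau,\sigma)$ uniform on $[0,1]\times[1,2]\times[5,6]$.

The quadratic coefficient of $X$ is $-1-\tau$. Given $\tau$, the linear coefficient is $2\tau t+2\sum_j2^{-j}e_j(t)$, whose increments are at least twice those of $t$. Given $(t,\tau)$, the constant coefficient is a translate of $\sigma$. Hence $X$ has a bounded density.

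Since $X+g>0$ on $[0,1]$, we have $\|X+g\|=\sigma+\Gamma(g)$, where
$$\Gamma(g)=\max_{0\leqslant\xi\leqslant1}\big\{g(\xi)-g_t(\xi)-\tau(\xi-t)^2\big\}.$$

**Setting (b).** To $g(\xi)=a_0+a_1\xi+a_2\xi^2$, attach the key
$$u(g)=\Big(-\tfrac{a_1}2,\ -\tfrac{a_2}2,\ \sqrt{4+a_0-\tfrac14(a_1^2+a_2^2)}\Big).$$
This map is well defined, continuous and injective on $\mathscr G$, since $a_0\geqslant-1$, $|a_1|\leqslant2$ and $0\leqslant a_2\leqslant1$. For $X=(t,t^2,0)$,
$$|X-u(g)|^2=t^2+t^4+4+g(t).$$
The keys are therefore ranked by $\Gamma(g)=g(t)-g_t(t)$.

**Failure of consistency.** In both settings,
$$\Gamma(g_t)=0,\qquad\Gamma(g)\geqslant g(t)-g_t(t),\qquad\Gamma(g_{t,\ell})\leqslant2^{-\ell}\delta_{\ell+1}^2,$$
the last bound coming from (10). The key of $g_t$ lies in $S$, as a limit of atoms of $Q$. By (9), it is the unique projection of $X$. Thus $\pi_\#P\leqslant2Q$ and $q(1\mid\pi(X))=1$.

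The key of $g_{t,\ell}$ is an atom with label $2$ and mass at least $m_\ell=2^{-\ell-1}\delta_\ell$. Suppose that a key $g_s$ with label $1$ is at least as close to $X$ as this atom. Keeping only the term $j=\ell+1$ in (9) gives
$$(t-e_{\ell+1}(s))^2\leqslant\tfrac94\delta_{\ell+1}^2,\qquad\text{so that}\qquad|t-s|\leqslant2\delta_{\ell+1}.$$
Such keys have total $Q$-mass at most $2\delta_{\ell+1}=2^{1-\ell}m_\ell$. If the atom holds at least $k$ items, they are the only keys with label $1$ that can be retrieved. By (3),
$$\mathbb E\,\hat r_1^{(k)}(X)\leqslant\frac{k}{nm_\ell}+\frac nk\,2^{1-\ell}m_\ell .$$

Let $n_\ell$ be the first $n$ such that $k_n/n\leqslant2^{-\ell/2}m_\ell$. Then $n_\ell\to\infty$. Since $k_n$ is nondecreasing, at $n=n_\ell$ we also have
$$\frac{k_n}{n}\geqslant\frac{k_{n-1}}{2(n-1)}>\tfrac12\,2^{-\ell/2}m_\ell .$$
Hence $\mathbb E\,\hat r^{(k)}_1(X)\leqslant5\cdot2^{-\ell/2}$ at $n=n_\ell$, and this tends to zero. ∎
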